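# Sums of regression residuals under multiple ordering of regressors: strong approximation at the Komlós–Major–Tusnády rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ independent identically distributed errors be summed in $d$ arbitrary orders that do not depend on the errors. We assume that the error law has a finite exponential moment and a nonzero absolutely continuous component. We prove that a single Gaussian sample approximates the partial sums in all $d$ orders with error $O(\sqrt d\,\log(nd))$ and an exponential tail. For fixed $d$ this is the rate of Komlós, Major and Tusnády, and it cannot be improved unless the errors are normal. It follows from an inequality for an arbitrary finite family of linear forms of the errors, governed by the minors of the coefficient matrix. Under the same conditions we obtain a finite-sample approximation of the empirical bridges of regression residuals under multiple ordering. Its order is $\log n/\sqrt n$ when $d$ is bounded and the leverages are $O(1/n)$. Nothing is assumed about the copula of the regressors.

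**Keywords:** concomitants, strong approximation, regression residuals, empirical bridge, determinant bound.

## 1. Introduction

A linear regression model can be checked by sorting the observations and following the cumulative sums of the residuals. If there are several regressors, each gives its own order, and a defect of the model may be visible in only one of them. A test must then use the joint distribution of several processes built from the same errors.

Limit theorems for residual sums in a single order go back to MacNeill (1978) and Bischoff (1998). Stute (1997) and Lin, Wei and Ying (2002) developed model checks in which residuals are accumulated along covariates. Chebunin and Kovalevskii (2020), building on Davydov and Egorov (2000), proved joint weak convergence under a fixed number of orderings and proposed a test based on it. Their theorem does not say how accurate the Gaussian approximation is.

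For one order the answer is the theorem of Komlós, Major and Tusnády (1975, 1976), abbreviated KMT: under an exponential moment condition, the partial sums can be approximated within $O(\log n)$. Their construction splits a block into halves and treats the halves separately. A second order cuts across these blocks. The vector version of Zaitsev (1998) does not help, because one error enters different sums at different times. General bounds for sums indexed by sets or functions, such as those of Rio (1993), Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026), lose a power of $n$ in the multivariate case. The bound $\log^2 n$ of Tusnády (1977) concerns the uniform empirical process in the plane.

We show that the KMT rate holds for any fixed number of arbitrary orders, provided that the errors have an exponential moment and an absolutely continuous component. The only property of the orders that we use is a bound on the minors of the matrix of their initial segments. This quantity was introduced in discrepancy theory by Lovász, Spencer and Vesztergombi (1986). Matoušek (2013) and Jiang and Reis (2021) showed that it controls the best choice of signs up to logarithmic factors. Our Theorem 2 is a counterpart of their results for Gaussian couplings.

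Several tools are borrowed. The use of the Cauchy–Binet formula follows Matoušek, and the log-determinant optimality condition is that of Kiefer and Wolfowitz (1960). Chatterjee (2012) brought Stein kernels into KMT theory. Ledoux, Nourdin and Peccati (2015) used them to bound transport along the Ornstein–Uhlenbeck flow. The main new steps are a substitute for dyadic blocks, constructed from determinants (Lemmas 1–3), and a velocity field built from it (Lemma 4).

Section 2 states the results for sums of induced order statistics and for general linear forms. Section 3 treats regression residuals and the sharpness of the bounds. The proofs are in Section 4, and Section 5 discusses testing and the limits of the results.

## 2. Induced order statistics

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ have independent coordinates with a common law $\mu$ of mean $0$ and variance $1$. We use two conditions.

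**(A)** $\mathbf E e^{\lambda|\varepsilon_1|}<\infty$ for some $\lambda>0$.

**(B)** The absolutely continuous component of $\mu$ is nonzero.

A *coupling* is a realization of $\varepsilon$ and a standard Gaussian vector $\gamma\in\mathbb R^n$ on one probability space.

Let $\pi_1,\dots,\pi_d$ be permutations of $\{1,\dots,n\}$. If $\pi_j$ sorts the observations by the $j$-th regressor, then $\varepsilon_{\pi_j(1)},\dots,\varepsilon_{\pi_j(n)}$ are the induced order statistics. We regard permutations and regressors as nonrandom. If they are random and independent of $\varepsilon$, the results apply conditionally on them. Put
$$
D_n=\max_{j\le d}\,\max_{k\le n}\Big|\sum_{i=1}^k\big(\varepsilon_{\pi_j(i)}-\gamma_{\pi_j(i)}\big)\Big|.
$$

**Theorem 1.** *Assume (A) and (B). There is $C=C(\mu)$ such that for all $n,d$ and all $\pi_1,\dots,\pi_d$ some coupling satisfies*
$$
\mathbf P\big(D_n>C\sqrt d\,(\log(2nd)+x)\big)\le e^{-x},\qquad x\ge0 .
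$$

This is a special case of a theorem that involves no order at all. For a finite set $\mathcal A\subset\mathbb R^n$ define the *determinant bound*
$$
\kappa(\mathcal A)=\max\big|\det(a^r_{i_s})_{r,s=1}^k\big|^{1/k},
$$
where the maximum is over $1\le k\le n$, vectors $a^1,\dots,a^k\in\mathcal A$ and indices $i_1,\dots,i_k$. By multilinearity, the maximum is the same if the $a^r$ range over the absolutely convex hull of $\mathcal A$. It does not increase if each coordinate is multiplied by a fixed number from $[-1,1]$.

**Theorem 2.** *(i) Assume (A) and (B). There are $c,C>0$ depending only on $\mu$ such that for every $n$, every $\kappa>0$ and every finite $\mathcal A\subset\mathbb R^n$ with $\kappa(\mathcal A)\le\kappa$ some coupling satisfies*
$$
\mathbf E e^{\lambda\langle a,\varepsilon-\gamma\rangle}\le \exp\big(C\lambda^2\kappa^2\log (2n)\big),\qquad a\in\mathcal A,\quad |\lambda|\le c/\kappa, \tag{1}
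$$
$$
\mathbf P\Big(\max_{a\in\mathcal A}|\langle a,\varepsilon-\gamma\rangle|>C\kappa\,\big(\log(2n|\mathcal A|)+x\big)\Big)\le e^{-x},\qquad x\ge0. \tag{2}
$$

*(ii) If $\mu$ is not normal, there is $c=c(\mu)>0$ with the following property. For every finite $\mathcal A$ there is $S\subset\{1,\dots,n\}$ such that every coupling satisfies*
$$
\max_{a\in\mathcal A}\mathbf E\Big(\sum_{i\in S}a_i(\varepsilon_i-\gamma_i)\Big)^2\ge c\,\kappa(\mathcal A)^2 .
$$

Thus, for a non-normal law satisfying (A) and (B), the best mean square error on the worst subsample lies between $c\kappa(\mathcal A)^2$ and $C\kappa(\mathcal A)^2\log(2n)$. For the rows of a totally unimodular matrix, (2) holds with $\kappa=1$. For example, the sums along all paths from the root of an arbitrary tree with $n$ edges are approximated within $O(\log n)$.

The next statement concerns the random field of Lemma 1 in Chebunin and Kovalevskii (2020), for marks of the form $\sigma_i\varepsilon_i$ and conditionally on the design.

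**Corollary.** *Assume (A) and (B). There is $C=C(\mu,d)$ such that for all $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ and $\sigma_1,\dots,\sigma_n\in[-1,1]$ some coupling satisfies, for $x\ge0$,*
$$
\mathbf P\Big(\sup_{\mathbf u\in\mathbb R^d}\Big|\sum_{i=1}^n\sigma_i(\varepsilon_i-\gamma_i)\mathbf 1(\mathbf X_i\le \mathbf u)\Big|>C\log^{d-1}(2n)\,(\log (2n)+x)\Big)\le e^{-x}.
$$

## 3. Main result for regression residuals

Consider the model $\eta=\xi\theta+\sigma\varepsilon$, where $\xi$ is an $n\times p$ matrix of rank $p<n$, and $\theta$ and $\sigma>0$ are unknown. Put
$$
P=\xi(\xi^T\xi)^{-1}\xi^T,\qquad h=n\max_i P_{ii}.
$$
Note that $h\ge p$. For $y\in\mathbb R^n$ let
$$
\Delta_k^{(j)}[y]=\sum_{i=1}^k\big((I-P)y\big)_{\pi_j(i)} .
$$
Let $\widehat Z_n[y]$ be the $d$-dimensional function on $[0,1]$ whose $j$-th coordinate is piecewise linear with nodes
$$
\Big(\frac kn,\ \frac{\Delta^{(j)}_k[y]}{|(I-P)y|}\Big),\qquad k=0,\dots,n.
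$$
Here $|\cdot|$ is the Euclidean norm and $0/0=0$. The vector of empirical bridges computed from the data is $\widehat Z_n[\eta]=\widehat Z_n[\varepsilon]$. We write $\|\cdot\|_\infty$ for the maximum over time and coordinates.

**Theorem 3.** *Assume (A) and (B). For every $\xi$ and all $\pi_1,\dots,\pi_d$ there is a coupling such that, with $C=C(\mu)$,*
$$
\mathbf P\Big(\max_{j,k}\big|\Delta_k^{(j)}[\varepsilon]-\Delta_k^{(j)}[\gamma]\big|>C\sqrt{d+h}\,(\log(2nd)+x)\Big)\le e^{-x},\qquad x\ge0. \tag{3}
$$
*If $\delta_n:=\sqrt{(d+h)/n}\,\log n\le1$, then for every $\beta>0$ the same coupling satisfies, with $C_\beta=C(\mu,\beta)$,*
$$
\mathbf P\big(\|\widehat Z_n[\varepsilon]-\widehat Z_n[\gamma]\|_\infty>C_\beta\,\delta_n\big)\le C_\beta\,n^{-\beta}. \tag{4}
$$

If the rows of $\xi$ are bounded, independent and identically distributed, with a nondegenerate matrix of second moments, then $h$ stays bounded almost surely. For fixed $d$ the rate in (4) is then $\log n/\sqrt n$.

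**Theorem 4.** *Suppose that $\mu$ is not normal. There is $c=c(\mu)>0$ for which the following hold.*

*(i) Under (A), $\mathbf P(D_n\ge c\log n)\to1$ for any sequence of permutations and couplings. If $h$ stays bounded, the same is true with $\sqrt n\,\|\widehat Z_n[\varepsilon]-\widehat Z_n[\gamma]\|_\infty$ in place of $D_n$.*

*(ii) For $d\le n$ there are $d$ permutations such that $\mathbf ED_n^2\ge cd$ in every coupling.*

*(iii) If the sequence $D_n/\log n$, $n\ge2$, is tight for some permutations and couplings, then (A) holds.*

## 4. Proofs

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. In Lemmas 1–3 the finite set $\mathcal A$ satisfies $\kappa(\mathcal A)\le1$, so in particular $|a_i|\le1$. In these lemmas $c$ and $C$ are absolute constants.

### 4.1. A substitute for dyadic blocks

For one order, averaging over $m$ blocks approximates the indicator of every initial segment. The first lemma provides a similar operator for $\mathcal A$.

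**Lemma 1.** *Let $m>0$, $\omega_i\ge0$ and $\sum_i\omega_i\le m$. There is an $n\times n$ matrix $T$ such that for all $a\in\mathcal A$*
$$
\|T\|\le4,\qquad \|T\|_1\le18m,\qquad \sum_i\omega_i(a-Ta)_i^2\le9,\qquad \max_i|(a-Ta)_i|\le160. \tag{5}
$$

*Proof.* Let $\mathcal T$ be the compact convex set of matrices satisfying the first three conditions. Let $\mathcal Y$ be the convex hull of the matrices $\pm ae_i^T$, where $a\in\mathcal A$ and $e_i$ is a coordinate vector. The fourth condition says that $\operatorname{tr}((I-T)Y)\le160$ for all $Y\in\mathcal Y$. By the minimax theorem it suffices to find such a $T\in\mathcal T$ for each $Y$ separately.

Fix $Y$, and let $\mathcal K$ be the absolutely convex hull of $\mathcal A$. There is a probability vector $\nu$ such that the $i$-th column of $Y$ lies in $\nu_i\mathcal K$. Put
$$
v_i=\omega_i+m\nu_i+m/n,\qquad M=3m,\qquad D=\operatorname{diag}(\sqrt{v_i}).
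$$
Then $\sum v_i\le M$ and $mY=B_0D^2$, where the columns of $B_0$ lie in $\mathcal K$. Put $B=DB_0D$, and number the coordinates so that $v_1\le\dots\le v_n$.

*Step 1: an extremal problem.* For $x\in[0,\infty)^{\mathcal A}$ let $\bar x=\sum_ax_a$ and
$$
\Gamma(x)=I+BB^T+\sum_ax_a(Da)(Da)^T .
$$
By the Cauchy–Binet formula, $\det(I+NN^T)$ is the sum of the squares of all minors of $N$, the empty minor being $1$. Minors formed from vectors of $\mathcal K$ are at most $1$ in modulus. Hence
$$
\det\Gamma(x)\le\sum_{k\ge0}\frac{M^k}{k!}\,\frac{(M+\bar x)^k}{k!}\le e^{2\sqrt{M(M+\bar x)}}\le e^{3M+\bar x/2}.
$$
So $\log\det\Gamma(x)-\bar x$ attains its maximum, and the maximum is nonnegative. Let $\Gamma$ be the matrix at a maximizer $x$. Then $\bar x\le\log\det\Gamma\le 3M+\bar x/2$, and all partial derivatives at $x$ are nonpositive. Therefore
$$
\log\det\Gamma\le6M,\qquad (Da)^T\Gamma^{-1}Da\le1\quad(a\in\mathcal A).
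$$

*Step 2: a triangular factor.* Write $\Gamma=LL^T$ with $L$ lower triangular and with positive diagonal. Put $R=L^{-1}$ and $H=I-R$. Then
$$
|RDa|\le1,\qquad RR^T+(RB)(RB)^T\preceq R\Gamma R^T=I .
$$
In particular $\|R\|\le1$, $\|H\|\le2$ and $0<R_{ii}\le1$. It follows that $0\le\operatorname{tr}H\le-\log\det R\le3M$, and
$$
\|H\|_2^2=n-2\operatorname{tr}R+\|R\|_2^2\le2\operatorname{tr}H\le6M,\qquad
\|RB\|_2^2\le\sum_i(1-R_{ii}^2)\le6M. \tag{6}
$$

Let $S=D^{-1}HD$. Since $H$ is lower triangular and the $v_i$ increase,
$$
S_{ij}=H_{ij}\exp\big(-\tfrac12|\log v_i-\log v_j|\big).
$$
The function $e^{-|u|/2}$ is the characteristic function of a Cauchy law. So $S$ is an average of matrices $UHU^*$ with $U$ diagonal and unitary. This gives $\|S\|\le2$ and $\|S\|_2^2\le6M$.

Put $T=S^2$. Then $\|T\|\le4$ and $\|T\|_1\le\|S\|_2^2\le18m$. Also $D(I-T)=(I+H)RD$, so $|D(a-Ta)|\le3$. Thus $T\in\mathcal T$. With $s=\operatorname{tr}(RB)$, (6) gives
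$$
m\operatorname{tr}((I-T)Y)=\operatorname{tr}((I+H)RB)\le|s|+6M. \tag{7}
$$

*Step 3: a bound for $s$.* The argument is modelled on Lindelöf's theorem on entire functions of exponential type. Let $f(z)=\det(I+zB)$ and $|z|=1$. Expansion in principal minors gives $|f(z)|\le\prod_i(1+v_i)\le e^M$.

Every complex matrix $N$ satisfies
$$
\log|\det(I+N)|\le\operatorname{Re}\operatorname{tr}N+\tfrac12\|N\|_2^2,
$$
as one sees by applying $\log u\le u-1$ to the eigenvalues of $(I+N)^*(I+N)$. Take $N=zRB-H$, so that $I+N=R(I+zB)$. By (6),
$$
\log|f(z)|\le-\log\det R+s\operatorname{Re}z+12M\le15M+s\operatorname{Re}z .
$$
The two bounds together give $\log|f(z)|\le15M+\min(0,s\operatorname{Re}z)$. Since $\log|f|$ is subharmonic and $f(0)=1$, averaging over the unit circle yields $0\le15M-|s|/\pi$. Now (7) gives $\operatorname{tr}((I-T)Y)\le3(15\pi+6)<160$. ∎

We need such operators at all scales, and different scales must be almost orthogonal. Put $K=\lceil\log_2(2n)\rceil$. Given matrices $T_0=0,T_1,\dots,T_K$, let $t_i^k$ be the $i$-th row of $T_k$, written as a column. For $a\in\mathcal A$ put
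$$
\rho^k=a-T_ka,\qquad w_i^{pq}=|\langle t_i^p,t_i^q\rangle|+|T_qt_i^p|^2 .
$$

**Lemma 2.** *The matrices can be chosen so that for all $a\in\mathcal A$ and $0\le k,p,q\le K$ we have $\|T_k\|\le4$, $|\rho_i^k|\le160$, $|\rho^K|\le C$ and*
$$
\sum_i(\rho_i^k)^2w_i^{pq}\le C\,2^{\min(p,q)-k+(|p-k|+|q-k|)/8}. \tag{8}
$$

*Proof.* Let $\mathcal S$ be the compact convex set of tuples $(T_1,\dots,T_K)$ with $\|T_k\|\le4$ and $\|T_k\|_1\le18\cdot2^k$. On $\mathcal S$,
$$
\sum_iw_i^{pq}\le\|T_pT_q^T\|_1+\|T_pT_q^T\|_2^2\le17\|T_pT_q^T\|_1\le C2^{\min(p,q)}.
$$
Hence, for a small absolute $c>0$, the weights
$$
\omega_i^k=c\,2^k\Big(\frac1n+\sum_{p,q}2^{-\min(p,q)-(|p-k|+|q-k|)/8}\,w_i^{pq}\Big)
$$
satisfy $\sum_i\omega_i^k\le2^k$. They depend continuously on the tuple.

Assign to a tuple the set of all $(T_1',\dots,T_K')$ such that $T_k'$ satisfies (5) with $\omega=\omega^k$ and $m=2^k$. This is a convex subset of $\mathcal S$, nonempty by Lemma 1, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point.

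At the fixed point, $\sum_i\omega_i^k(\rho_i^k)^2\le9$ and $|\rho^k_i|\le160$ for $k\ge1$. Both bounds also hold for $k=0$, because $|a_i|\le1$. This gives (8). Finally, $\omega_i^K\ge c$ gives $|\rho^K|\le C$. ∎

Fix these matrices and $a\in\mathcal A$. For $-1\le j\le K$ and $x\in\mathbb R^n$ put $\zeta_i^{k,j}(x)=\rho_i^k\langle t_i^{k-j},x\rangle$ if both $k$ and $k-j$ lie in $\{0,\dots,K\}$, and $\zeta_i^{k,j}=0$ otherwise. Define seminorms $J_j$ and $J$ by
$$
J_j^2=\sum_i\Big[\max_k\Big(\sum_{l\le k}\zeta_i^{l,j}\Big)^2+\sum_k(\zeta_i^{k,j})^2\Big],\qquad
J^2=\sum_{j=-1}^K2^{j/4}J_j^2 .
$$

**Lemma 3.** *If $g$ is standard Gaussian in $\mathbb R^n$, then $\mathbf EJ(g)^2\le CK$ and $\mathbf Ee^{sJ(g)^2}\le e^{CsK}$ for $0\le s\le c$.*

*Proof.* Fix $j$. Let $l\le k$ be admissible indices and $r=k-l$. Since $j\ge-1$, (8) gives
$$
\sum_i(\rho_i^k)^2\big(w_i^{k-j,l-j}+w_i^{l-j,l-j}\big)\le C2^{-3(r+j)/4},\qquad
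\sum_i(\rho_i^l)^2w_i^{k-j,l-j}\le C2^{r/8}. \tag{9}
$$

*The Lipschitz constant.* For arbitrary signs $\sigma_i^k$ put $Z_k=\operatorname{diag}(\sigma_i^k\rho_i^k)\,T_{k-j}$. Then
$$
\|Z_kZ_l^T\|\le160\,\|\operatorname{diag}(\rho^k)T_{k-j}T_{l-j}^T\|_2,\qquad
\|Z_k^TZ_l\|\le640\,\|\operatorname{diag}(\rho^k)T_{l-j}\|_2 .
$$
By (9), both are at most $C2^{-3(r+j)/8}$. The Cotlar–Stein lemma states that if both norms are at most $b_{k-l}^2$ for all $l\le k$, then $\|\sum_kZ_k\|\le2\sum_{r\ge0}b_r$. Hence $\|\sum_kZ_k\|\le C2^{-3j/16}$. For a given $x$, let $\sigma_i^k$ be the sign of $\zeta_i^{k,j}(x)$. We obtain
$$
J_j(x)^2\le2\sum_i\Big(\sum_k|\zeta_i^{k,j}(x)|\Big)^2\le C2^{-3j/8}|x|^2 .
$$

*The mean.* Let $c_i^{kl}=|\mathbf E\,\zeta_i^{k,j}(g)\zeta_i^{l,j}(g)|$. It is at most $|\rho_i^k\rho_i^l|\,w_i^{k-j,l-j}$. By (9) and the Cauchy–Schwarz inequality, $\sum_ic_i^{kl}\le C2^{-3j/8-5r/16}$. So the numbers $c_i=\sum_{k,l}c_i^{kl}$, summed over all pairs, satisfy $\sum_ic_i\le C2^{-3j/8}K$.

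Fix $i$. The variance of a sum of consecutive $\zeta_i^{k,j}(g)$ is at most the variance of the corresponding sum of independent normal variables with variances $\sum_lc_i^{kl}$. By the Sudakov–Fernique inequality, the expected maximum of the moduli of the partial sums is at most $C\sqrt{c_i}$. By the Gaussian Poincaré inequality, the variance of this maximum is at most $c_i$. Thus the $i$-th term of $J_j(g)^2$ has mean at most $Cc_i$, and $\mathbf EJ_j(g)^2\le C2^{-3j/8}K$.

Summing over $j$ gives $J(x)\le C|x|$ and $\mathbf EJ(g)^2\le CK$. By Gaussian concentration, $\mathbf Ee^{2s(J-\mathbf EJ)^2}\le e^{Cs}$ for $0\le s\le c$. It remains to use $J^2\le2(\mathbf EJ)^2+2(J-\mathbf EJ)^2$. ∎

### 4.2. The coupling

Fix $n$. For laws $\nu,\nu'$ on $\mathbb R$ let $\operatorname{dist}(\nu,\nu')$ be the infimum of $L>0$ with the following property. For every finite $\mathcal A\subset\mathbb R^n$ with $\kappa(\mathcal A)\le1$ there are jointly defined $X\sim\nu^{\otimes n}$ and $X'\sim\nu'^{\otimes n}$ such that
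$$
\mathbf Ee^{\lambda\langle a,X-X'\rangle}\le e^{L^2\lambda^2\log (2n)},\qquad a\in\mathcal A,\quad|\lambda|\le1/L .
$$
This quantity has three elementary properties.

- It is symmetric and satisfies the triangle inequality. To see the latter, glue two couplings and apply Hölder's inequality with exponents $(L+L')/L$ and $(L+L')/L'$.
- A map $x\mapsto sx+t$ applied to both laws multiplies it by $|s|$.
- For $0\le p\le1$ and any law $\nu_0$,
$$
\operatorname{dist}\big((1-p)\nu_0+p\nu,\ (1-p)\nu_0+p\nu'\big)\le\operatorname{dist}(\nu,\nu'). \tag{10}
$$
Indeed, condition on the set $S$ of coordinates drawn from the second component. Make the two vectors equal off $S$, and on $S$ use a coupling for the family $\{a\mathbf 1_S:a\in\mathcal A\}$.

Let $\Lambda(\nu)$ be the distance from $\nu$ to the normal law with the same mean and variance. We must bound $\Lambda(\mu)$ independently of $n$.

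A *Stein kernel* of a random variable $X$ is a function $\tau$ such that $\mathbf E(X-\mathbf EX)f(X)=\mathbf E\tau(X)f'(X)$ for all smooth $f$ with bounded derivative.

**Lemma 4.** *Let $X\sim\nu$ have mean $0$, variance $1$ and a Stein kernel $\tau\ge0$ with $\mathbf Ee^{(|X|+\tau(X))/b}\le2$. Then $\Lambda(\nu)\le C(b)$.*

*Proof.* Fix $\mathcal A$ with $\kappa(\mathcal A)\le1$ and take the matrices of Lemma 2. Let $\varepsilon\sim\nu^{\otimes n}$ and two standard Gaussian vectors $g,g'$ be independent. For $0\le\varphi\le\pi/2$ put
$$
X_\varphi=\varepsilon\cos\varphi+\frac{g+g'}{\sqrt2}\sin\varphi,\qquad
\psi_i=-\varepsilon_i\sin\varphi+\sqrt2\,g_i'\cos\varphi,\qquad \vartheta_i=1-\tau(\varepsilon_i).
$$
The pairs $(\psi_i,\vartheta_i)$ are independent, centered and independent of $g$. Since $g$ and $g'$ are exchangeable, every $F\in C_c^\infty(\mathbb R^n)$ satisfies
$$
\frac{d}{d\varphi}\mathbf EF(X_\varphi)=\sum_i\mathbf E\,\psi_i\,\partial_iF(X_\varphi). \tag{11}
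$$

Write $\partial_t=\langle t,\nabla\rangle$. For a smooth bounded function $\chi=\chi(g)$ with bounded gradient put $\partial_t^*\chi=\langle t,g\rangle\chi-\partial_t\chi$. Integration by parts in $(\varepsilon_i,g_i')$ and in $g$, respectively, gives for $G\in C_c^\infty(\mathbb R^n)$
$$
\begin{aligned}
\mathbf E\,\psi_i\chi\,G(X_\varphi)&=\sin\varphi\cos\varphi\ \mathbf E\,\vartheta_i\chi\,\partial_iG(X_\varphi),\\
\sin\varphi\ \mathbf E\,\vartheta_i\chi\,\partial_tG(X_\varphi)&=\sqrt2\ \mathbf E\,\vartheta_i(\partial_t^*\chi)\,G(X_\varphi).
\end{aligned} \tag{12}
$$

*Step 1: a change of velocity.* Fix $i$ and omit it from $t_i^k$, $\rho_i^k$ and the following notation. For $0\le k\le K$ put
$$
r^k=e_i-t^k,\qquad y_k=\langle t^k,g\rangle,\qquad
W_k=\sum_{l\le k}2^{(k-l)/4}\big(y_l^2+|t^l|^2\big),\qquad \chi_k=e^{-W_k},
$$
and let $\chi_{K+1}=0$. Then $\chi_0=1$ and $W_{k+1}\ge2^{1/4}W_k$. So the numbers $q_k=\chi_k-\chi_{k+1}$, $0\le k\le K$, form a probability vector. We have the algebraic identities
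$$
e_i=\sum_{k=0}^Kq_kr^k+\sum_{l=1}^K\chi_l\,(t^l-t^{l-1}),\qquad
\partial_i\,\partial_{t^l-t^{l-1}}=\partial_{t^l}\partial_{r^{l-1}}-\partial_{t^{l-1}}\partial_{r^l}.
$$
Expand $\partial_iF$ in (11) by the first identity. To each term containing $\chi_l(t^l-t^{l-1})$ apply the first line of (12), then the second identity, then the second line of (12). The result is
$$
\frac d{d\varphi}\mathbf EF(X_\varphi)=\mathbf E\langle V_\varphi,\nabla F(X_\varphi)\rangle,\qquad
V_\varphi=\sum_i\big(\psi_iu_i+\sqrt2\,\vartheta_iv_i\cos\varphi\big), \tag{13}
$$
where the vectors
$$
u_i=\sum_{k=0}^Kq_kr^k,\qquad
v_i=\sum_{l=1}^K\big[(\partial^*_{t^l}\chi_l)\,r^{l-1}-(\partial^*_{t^{l-1}}\chi_l)\,r^l\big]
$$
are functions of $g$ only. The field $V_\varphi$ does not depend on the choice of $a\in\mathcal A$.

*Step 2: estimates.* Fix $a\in\mathcal A$. We claim that
$$
|\langle a,u_i\rangle|+|\langle a,v_i\rangle|\le C,\qquad
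\sum_i\big(\langle a,u_i\rangle^2+\langle a,v_i\rangle^2\big)\le C\big(K+J(g)^2\big). \tag{14}
$$
Note that $\langle a,r^k\rangle=\rho^k$. Put
$$
U_i=\sum_{l=1}^KW_l\big((\rho^{l-1})^2+(\rho^l)^2\big).
$$
The product $(\rho^k)^2(y_{k-j}^2+\mathbf Ey_{k-j}^2)$ occurs in $U_i$ only for $j\ge-1$, with a coefficient at most $C2^{j/4}$. Hence
$$
\sum_iU_i\le C\big(J(g)^2+\mathbf EJ(g)^2\big)\le C\big(K+J(g)^2\big). \tag{15}
$$

Clearly $|\langle a,u_i\rangle|\le160$. For $k<K$ we have $q_k\le1-\chi_{k+1}\le W_{k+1}$, so
$$
\langle a,u_i\rangle^2\le\sum_kq_k(\rho^k)^2\le U_i+(\rho_i^K)^2 .
$$

Next, $\langle a,v_i\rangle=M_i-N_i$, where
$$
M_i=\sum_{l=1}^K\chi_l\big(y_l\rho^{l-1}-y_{l-1}\rho^l\big),\qquad
N_i=\sum_{l=1}^K\big(\rho^{l-1}\partial_{t^l}\chi_l-\rho^l\partial_{t^{l-1}}\chi_l\big).
$$
Each of $|y_l|$, $|y_{l-1}|$, $|t^l|$, $|t^{l-1}|$ is at most $W_l^{1/2}$. Also $|\nabla W_l|\le W_l$, because $2|y_k||t^k|\le y_k^2+|t^k|^2$. Therefore
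$$
|M_i|\le320\sum_lW_l^{1/2}e^{-W_l},\qquad
|N_i|\le\sum_lW_l^{3/2}e^{-W_l}\big(|\rho^{l-1}|+|\rho^l|\big).
$$
The geometric growth of $W_l$ implies $\sum_lW_l^se^{-W_l}\le C(s)$ for every $s>0$. Thus $|M_i|+|N_i|\le C$, and $N_i^2\le CU_i$ by the Cauchy–Schwarz inequality. Finally,
$$
M_i=\sum_{k=0}^Kq_k\sum_{l=1}^k\big(\zeta_i^{l-1,-1}(g)-\zeta_i^{l,1}(g)\big),
$$
so $\sum_iM_i^2\le2J_{-1}(g)^2+2J_1(g)^2$. Together with (15) and the bound $\sum_i(\rho_i^K)^2\le C$ of Lemma 2, this proves (14).

Given $g$, the variable $\langle a,V_\varphi\rangle$ is a sum of independent centered variables. They are combinations of $\psi_i$ and $\vartheta_i$ with bounded coefficients, and $\psi_i,\vartheta_i$ have exponential moments controlled by $b$. Bernstein's bound, (14) and Lemma 3 give, with constants depending only on $b$,
$$
\mathbf Ee^{\lambda\langle a,V_\varphi\rangle}\le\mathbf Ee^{C\lambda^2(K+J(g)^2)}\le e^{C'\lambda^2K},\qquad|\lambda|\le c. \tag{16}
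$$

*Step 3: integration of the velocity.* Let $\bar V_\varphi(x)$ be a jointly Borel version of $\mathbf E(V_\varphi\mid X_\varphi=x)$. By (13), the laws of $X_\varphi$ form a weakly continuous solution of the continuity equation with velocity $\bar V$. Moreover $\int_0^{\pi/2}\mathbf E|\bar V_\varphi(X_\varphi)|^2d\varphi<\infty$.

Under these conditions the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) gives a random absolutely continuous curve $x(\varphi)$ with two properties: $x(\varphi)$ has the law of $X_\varphi$ for every $\varphi$, and $\dot x(\varphi)=\bar V_\varphi(x(\varphi))$ almost everywhere. Its endpoints have laws $\nu^{\otimes n}$ and $N(0,I)$. Jensen's inequality, applied to the integral in $\varphi$ and to the conditional expectation, gives
$$
\mathbf Ee^{\lambda\langle a,\,x(\pi/2)-x(0)\rangle}\le\sup_\varphi\mathbf Ee^{(\pi\lambda/2)\langle a,V_\varphi\rangle}.
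$$
Now apply (16) and $K\le3\log(2n)$. ∎

The next lemma allows us to dispense with the Stein kernel.

**Lemma 5.** *Let $\nu=(1-p)\nu'+p\nu''$ be a mixture of laws, with $p\ge p_0>0$ and $\int e^{|x|/b}\nu(dx)\le2$, $b\ge1$. Suppose that $\nu''$ is supported in $[-1,1]$ and has variance $s^2\ge s_0^2>0$. Then $\Lambda(\nu)\le\Lambda(\nu'')+C(p_0,s_0,b)$.*

*Proof.* Let $m$ be the mean of $\nu''$. Let $\ell$ be the mixture of the Laplace density $(2b)^{-1}e^{-|x-m|/b}$, with weight $s^2/(2b^2)$, and an atom at $m$. Then $\ell$ has the mean and variance of $\nu''$, and $\tilde\nu=(1-p)\nu'+p\ell$ has the mean and variance of $\nu$. By (10) and the triangle inequality,
$$
\Lambda(\nu)\le\operatorname{dist}(\nu'',\ell)+\Lambda(\tilde\nu)\le\Lambda(\nu'')+\Lambda(\ell)+\Lambda(\tilde\nu).
$$

Let $X$ have either of the laws $\ell$, $\tilde\nu$. With constants depending only on $p_0,s_0,b$, we have $c\le\operatorname{Var}X\le C$ and $\mathbf P(|X|\ge x)\le Ce^{-x/b}$ for $x\ge0$. The absolutely continuous part of the law has a density $f(x)\ge ce^{-|x|/b}$.

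Put $k(x)=\mathbf E(X-\mathbf EX)\mathbf 1(X>x)$. Then $0\le k(x)\le C(1+|x|)e^{-|x|/b}$. By Fubini's theorem, $\mathbf E(X-\mathbf EX)\phi(X)=\int k\phi'\,dx$ for smooth $\phi$ with bounded derivative. Define $\tau=0$ on a Lebesgue null set carrying the singular part of the law, and $\tau=k/f$ elsewhere. This is a Stein kernel, and $0\le\tau(x)\le C(1+|x|)$. Lemma 4, applied after standardization, bounds $\Lambda(\ell)$ and $\Lambda(\tilde\nu)$. ∎

### 4.3. Proofs of the theorems

*Proof of Theorem 2.* (i) By (B) there is a set $E$ of positive Lebesgue measure on which the density of the absolutely continuous part of $\mu$ is bounded away from zero. Let $x_0$ be a density point of $E$. Choose $r\in(0,1]$ so that $E$ occupies at least half of each interval
$$
I_j=[x_0-r2^{-j},\,x_0+r2^{-j}],\qquad j\ge0 .
$$
Let $\nu_j$ be the uniform law on $E\cap I_j$. The law $\nu_0$ is a mixture component of $\mu$, so Lemma 5, after a shift, gives $\Lambda(\mu)\le\Lambda(\nu_0)+C(\mu)$.

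The law $\nu_{j+1}$ is a component of $\nu_j$ with weight at least $1/4$. When $I_j$ is mapped affinely onto $[-1,1]$, the image of $\nu_{j+1}$ has density at most $2$, hence variance at least $1/48$. Lemma 5 with $b=2$ gives
$$
\Lambda(\nu_j)\le\Lambda(\nu_{j+1})+C2^{-j}
$$
with an absolute $C$. The independent coupling and Hoeffding's lemma give $\Lambda(\nu_j)\le C\sqrt n\,2^{-j}$, which tends to $0$ as $j\to\infty$. Summing over $j$, we obtain $\Lambda(\mu)\le C(\mu)$ for every $n$.

Applied to $\mathcal A/\kappa$, this is (1). Markov's inequality with $\lambda=\pm c/\kappa$ and a union bound give (2).

(ii) We may assume $\kappa(\mathcal A)=1$. Let $B$ be a $k\times k$ submatrix with $|\det B|=1$, with rows taken from $\mathcal A$ and columns indexed by $S$. All minors of $B$ are at most $1$ in modulus. The product of its $j$ largest singular values is the norm of its $j$-th compound matrix, so it is at most $\binom kj\le2^k$.

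Let $w>0$ be the quadratic Wasserstein distance between $\mu$ and $N(0,1)$, and put $\alpha=w^2/8$. Since the product of all singular values is $1$, at most $\alpha k$ of them are smaller than $2^{-1/\alpha}$. Let $Q$ be the projection on the corresponding right singular vectors.

In any coupling, the vector $z=(\varepsilon_i-\gamma_i)_{i\in S}$ satisfies $\mathbf E|z|^2\ge w^2k$ and $\mathbf E|Qz|^2\le4\operatorname{rank}Q\le w^2k/2$. Hence $\mathbf E|Bz|^2\ge4^{-1/\alpha}w^2k/2$, and one of the $k$ rows has the required property. ∎

*Proof of Theorems 1 and 3.* Let $\mathcal A$ consist of the indicators of the sets $\{\pi_j(1),\dots,\pi_j(k)\}$. We claim that
$$
\kappa(\mathcal A)\le\sqrt d,\qquad\kappa(\mathcal A\cup P\mathcal A)\le\sqrt{d+h}.
$$
Consider $k$ rows from $\mathcal A$. The rows belonging to one permutation are nested. Subtracting consecutive ones turns them into indicators of disjoint sets and does not change the $k\times k$ minors. After this, each column contains at most $d$ ones, and Hadamard's inequality gives the first bound.

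Rows from $P\mathcal A$ lie in the range of $P$ and have length at most $\sqrt n$. Gram–Schmidt orthogonalization of these rows, without normalization, preserves both properties and the minors. After it, the squares of their $i$-th entries add up to at most $nP_{ii}\le h$. Hadamard's inequality gives the second bound.

Theorem 1 now follows from (2). So does (3), since $\Delta_k^{(j)}[y]=\langle a,y\rangle-\langle Pa,y\rangle$ for some $a\in\mathcal A$.

For (4) we may assume that $n$ is large. The condition $\delta_n\le1$ gives $d\le n$. It also shows that the vectors of an orthonormal basis of the range of $P$ have entries at most $\sqrt{h/n}\le1/\log n$ in modulus. Outside an event of probability $C_\beta n^{-\beta}$, for both $y=\varepsilon$ and $y=\gamma$,
$$
|Py|^2\le C_\beta\,p\log n,\qquad \big||y|^2-n\big|\le C_\beta\sqrt{n\log n},\qquad
\max_{j,k}|\Delta_k^{(j)}[\gamma]|\le C_\beta\sqrt{n\log n}.
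$$
These follow, respectively, from Bernstein's inequality for each basis vector, the Fuk–Nagaev inequality (all moments of $y_i^2$ are finite), and a Gaussian union bound. As $p\le h$, both denominators $|(I-P)y|$ equal $\sqrt n\,\big(1+O(\delta_n/\sqrt{\log n})\big)$. Combining this with (3) for $x=\beta\log n$ proves (4). ∎

*Proof of the Corollary.* We use the weak type inequality for triangular truncation (Gohberg and Krein, 1970, Chapter III): the $j$-th singular value of the triangular part of a matrix $N$ is at most $C\|N\|_1/j$.

The same bound holds if the entries of a $k\times k$ matrix $N$ are multiplied by $\mathbf 1(x_i\le u_r)$, for arbitrary real $x_i,u_r$. To see this, embed $N$ in a $2k\times2k$ matrix whose indices are ordered by these $2k$ numbers. In particular, such a multiplication increases the trace norm by a factor of at most $C\log(2k)$.

A $k\times k$ matrix $(\mathbf 1(\mathbf X_i\le\mathbf u_r))$ arises by $d$ such multiplications from the matrix of ones, whose trace norm is $k$. Use the trace norm bound $d-1$ times and the weak type bound once. The $j$-th singular value is then at most $C_d\,k\log^{d-1}(2k)/j$. So the determinant is at most $(eC_d\log^{d-1}(2k))^k$ in modulus.

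Thus $\kappa\le eC_d\log^{d-1}(2n)$, and the factors $\sigma_i$ do not increase it. The family has at most $(n+1)^d$ elements, and (2) applies. ∎

*Proof of Theorem 4.* (i) This is the classical argument of Bártfai (1966). Let $I(u)$ be the Cramér rate function of $\mu$. Since $\mu$ is not normal and $I$ is analytic near $0$, there are arbitrarily small $u>0$ with $I(u)\ne u^2/2$. Fix one and put $b_n=\lfloor\log n/I(u)\rfloor$.

By the law of Erdős and Rényi (1970), the largest average of $b_n$ consecutive terms in the order $\pi_1$ tends in probability to $u$ for $\varepsilon$, and to $\sqrt{2I(u)}\ne u$ for $\gamma$. These two maxima differ by at most $2D_n/b_n$. This proves the first claim.

If $h$ is bounded, then for $y=\varepsilon$ and $y=\gamma$ we have $\max_i|(Py)_i|\le\sqrt{h/n}\,|Py|\to0$ and $|(I-P)y|/\sqrt n\to1$ in probability. So the increments of $\sqrt n\,\widehat Z_n[y]$ have the same two limits, and the second claim follows.

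(ii) Choose $k=2^s-1$ with $d/2\le k\le d$. A Hadamard matrix of order $k+1$ yields a $k\times k$ matrix of zeros and ones whose determinant has modulus $2^{-k}(k+1)^{(k+1)/2}$. Its rows, padded with zeros, form a family with $\kappa\ge\sqrt k/2$. Take $S$ from Theorem 2(ii). Each of the $k$ restricted rows is the indicator of a set, and we make that set an initial segment of its own permutation.

(iii) We have $\max_i|\varepsilon_i|\le2D_n+\max_i|\gamma_i|$. So there is $M$ with $\mathbf P(\max_{i\le n}|\varepsilon_i|\le M\log n)\ge1/2$ for all $n\ge2$. Hence $\mathbf P(|\varepsilon_1|>M\log n)\le1/n$, which implies (A). ∎

## 5. Discussion

Theorem 3 shows how to calibrate a test that uses multiple ordering. The law of $\widehat Z_n[\gamma]$ depends only on the observed design and orders, so it can be simulated. Simulation of scaled Gaussian residuals is also used by Shah and Bühlmann (2018). The covariance of the Gaussian sums $\Delta_k^{(j)}[\gamma]/\sqrt n$ is the limit covariance of Chebunin and Kovalevskii (2020), with the copula, the Lorenz curves and the moment matrix replaced by their sample versions.

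Let $\Phi$ be a statistic that is $1$-Lipschitz in the uniform norm. Examples are the maximum of the bridges and $(\omega_n^2/d)^{1/2}$, where $\omega_n^2$ is the sum of the integrals of their squares. Let $q_\alpha$ be an upper $\alpha$-quantile of $\Phi(\widehat Z_n[\gamma])$. Under the linear model, conditions (A) and (B), and $\delta_n\le1$, inequality (4) gives
$$
\mathbf P\big(\Phi(\widehat Z_n[\eta])>q_\alpha+C_\beta\delta_n\big)\le\alpha+C_\beta n^{-\beta},\qquad
\mathbf P\big(\Phi(\widehat Z_n[\eta])\ge q_\alpha-C_\beta\delta_n\big)\ge\alpha-C_\beta n^{-\beta}.
$$
The constants do not depend on the design, and both $d$ and $p$ may grow with $n$. The test does not require the coupling to be constructed.

The results have three limits.

1. The classical KMT theorem does not need (B). Our proof does, so lattice and other purely singular errors are not covered.
2. The approximating process is conditional on the design. We do not estimate its distance from the limit process with the population covariance.
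3. For $d\le n$, Theorem 4 shows that each of the factors $\sqrt d$ and $\log n$ is necessary by itself. We do not know whether their product is necessary when both grow.
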